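# A short proof of the convergence criterion for subinterval selection in constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval branch-and-bound methods can choose the next box by combining an estimate $f_k$ of the global minimum value $f^*$ with a feasibility degree index. For such a rule, Markót, Fernández, Casado and Csendes showed that convergence to global minimizers on all inequality constrained problems, with isotone and zero convergent inclusion functions, is guaranteed exactly when $f_k\to f^*$ and only finitely many $f_k$ lie below $f^*$. We give a short, self-contained proof. Sufficiency follows from one comparison of signs and does not need isotonicity. Necessity follows from one polynomial example with exact ranges as inclusion functions. The example works for the usual subdivisions into equal parts, and remains valid when the midpoint and monotonicity tests are added to the feasibility test.

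**Keywords:** global optimization, inequality constraints, interval analysis, subinterval selection, convergence.

## 1. Introduction

Given a box $\boldsymbol X_0\subset\mathbb R^n$ and continuous functions $f,g_1,\dots,g_r:\boldsymbol X_0\to\mathbb R$, consider the problem

$$
\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j=1,\dots,r,\\ & x\in \boldsymbol X_0.\end{array}\tag{1}
$$

We suppose that a feasible point exists, so that the global minimum value $f^*$ is attained.

Interval branch-and-bound methods [4,7] keep a list of boxes covering the minimizers of (1), and refine one box at a time. Whether the refinement concentrates at the minimizers depends on how that box is chosen. Markót, Fernández, Casado and Csendes [6] proposed a rule driven by estimates $f_k$ of $f^*$. Their main convergence result [6, Theorem 3], which extends work of Csendes [2] on unconstrained problems, determines the sequences $\{f_k\}$ for which the rule is guaranteed to work.

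The proof in [6] divides sufficiency into two cases by means of a lemma on nested boxes. For necessity it uses three separate arguments: a construction of inclusion functions for limits above $f^*$, a theorem on exhaustive refinement for limits below $f^*$, and a construction fitted to the sequence when the limit is $f^*$. We know of no other proof of the constrained theorem.

In this paper we prove the theorem without these auxiliary results. The main simplification concerns necessity. We take a feasible set with two components, such that the feasibility degree is positive around one and zero around the other. Low estimates then force the algorithm to the second component, and high estimates force it to the first. It only remains to put the minimizers in the opposite component. The argument also covers sequences that have no limit.

Section 2 fixes the notation and the algorithm, and reviews earlier selection rules. Section 3 recalls the rule of [6]. The theorem and its proof are in Section 4, and Section 5 concludes.

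## 2. Interval Analysis and the Branch-and-Bound Algorithm

Intervals and boxes are compact and are written in boldface. The interval $\boldsymbol X=[\underline{\boldsymbol X},\overline{\boldsymbol X}]$ has *width* $w(\boldsymbol X)=\overline{\boldsymbol X}-\underline{\boldsymbol X}$. The width of a box is that of its widest side.

**Definition 1.** An *inclusion function* $\boldsymbol f$ of $f$ assigns to each box $\boldsymbol Z\subseteq\boldsymbol X_0$ an interval $\boldsymbol f(\boldsymbol Z)=[\underline{\boldsymbol f}(\boldsymbol Z),\overline{\boldsymbol f}(\boldsymbol Z)]$ containing the range $f(\boldsymbol Z)$. It is *isotone* if $\boldsymbol Y\subseteq\boldsymbol Z$ implies $\boldsymbol f(\boldsymbol Y)\subseteq\boldsymbol f(\boldsymbol Z)$, and *zero convergent* if $w(\boldsymbol Z_i)\to0$ implies $w(\boldsymbol f(\boldsymbol Z_i))\to0$.

The exact range of a continuous function is an isotone inclusion function, and it is zero convergent by uniform continuity.

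Let inclusion functions $\boldsymbol f,\boldsymbol g_1,\dots,\boldsymbol g_r$ be given. As in [6], convergence is studied with the stopping rule switched off.

**Prototype algorithm**

1. Set $k=0$ and $\boldsymbol Y_0=\boldsymbol X_0$, and let the working list $\mathcal L$ be empty.
2. Subdivide the *leading box* $\boldsymbol Y_k$ into finitely many boxes and put them into $\mathcal L$.
3. Apply the discarding tests to the boxes of $\mathcal L$.
4. Increase $k$ by one, select a box $\boldsymbol Y_k$ of $\mathcal L$, remove it from $\mathcal L$, and return to Step 2.

A *discarding test* may delete or shrink boxes, but never loses a global minimizer. The *feasibility test* is always used. It deletes $\boldsymbol Z$ when $\underline{\boldsymbol g}_j(\boldsymbol Z)>0$ for some $j$, so every candidate in Step 4 satisfies

$$\underline{\boldsymbol g}_j(\boldsymbol Z)\le0,\qquad j=1,\dots,r.\tag{2}$$

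Other tests are optional. The two implemented in [6] rely on *certainly feasible* boxes, that is, boxes with $\overline{\boldsymbol g}_j(\boldsymbol Z)\le0$ for all $j$.

- The *midpoint test*, or cut-off test, deletes boxes with $\underline{\boldsymbol f}(\boldsymbol Z)>\tilde f$. The bound $\tilde f$ starts at $+\infty$ or $\overline{\boldsymbol f}(\boldsymbol X_0)$. It is improved by evaluating $\overline{\boldsymbol f}$ on generated boxes, or at their midpoints, when these are certainly feasible.
- The *monotonicity test* uses gradient bounds, and acts only on boxes with $\overline{\boldsymbol g}_j(\boldsymbol Z)<0$ for all $j$.

We call the subdivision *standard* if Step 2 chooses some sides, including a widest one, and cuts each of them into at least two equal parts. This covers the bisection and the static and adaptive multisections studied in [6]. It has the familiar property

$$w(\boldsymbol Y_k)\to0.\tag{3}$$

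Indeed, along a chain of descendants of $\boldsymbol Z$, each subdivision reduces the number of sides wider than $w(\boldsymbol Z)/2$ until none is left. Thus $n$ generations at least halve the width. Each generation is finite and each of its boxes leads at most once, so (3) follows.

The classical choices in Step 4 are the box with the least $\underline{\boldsymbol f}(\boldsymbol Z)$ and the oldest box [4,7]. Casado, Martínez and García [1] and Csendes [2] studied rules that instead favour a large value of the *RejectIndex*

$$p(f_k,\boldsymbol Z)=\frac{f_k-\underline{\boldsymbol f}(\boldsymbol Z)}{w(\boldsymbol f(\boldsymbol Z))}.$$

If the denominator vanishes, we let $p$ be any real number with the sign of the numerator. Kreinovich and Csendes [5] gave a theoretical justification of this ratio, and Csendes [3] continued its convergence analysis for the case of an unknown minimum value.

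## 3. The selection rule for constrained problems

For a box satisfying (2), the *feasibility degree index* of [6] and the resulting selection index are

$$
pu(\boldsymbol Z)=\prod_{j=1}^r\min\left\{\frac{-\underline{\boldsymbol g}_j(\boldsymbol Z)}{w(\boldsymbol g_j(\boldsymbol Z))},\,1\right\},
\qquad
pup(f_k,\boldsymbol Z)=pu(\boldsymbol Z)\,p(f_k,\boldsymbol Z).
$$

A factor with $w(\boldsymbol g_j(\boldsymbol Z))=0$ is taken to be $1$. By (2), we have $pu(\boldsymbol Z)\ge0$.

From now on, Step 4 selects a box with the largest $pup(f_k,\cdot)$, and among such boxes one with the largest $p(f_k,\cdot)$. Remaining ties are broken arbitrarily.

## 4. Convergence analysis

**Definition 2.** A point $x$ is an *accumulation point* of a run if some subsequence of its leading boxes has widths tending to $0$ and midpoints tending to $x$. The run *converges to a set of global minimizers* if every accumulation point is a global minimizer of (1).

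Under (3), the accumulation points are exactly the cluster points of sequences $y_k\in\boldsymbol Y_k$. In particular, they exist.

As in [6], convergence of the *algorithm* means convergence on every problem. A condition on $\{f_k\}$ and $f^*$ is therefore necessary if, whenever it is violated, convergence fails on some problem with minimum value $f^*$. Parts (a) and (b) below give the sufficiency and the necessity in [6, Theorem 3].

**Theorem 1.** *Let a real number $f^*$ and a real sequence $\{f_k\}$ be given, and consider the condition*

$$f_k\to f^*,\quad\text{and}\quad f_k<f^*\ \text{ for at most finitely many }k.\tag{C}$$

*(a) If (C) holds, the algorithm converges to a set of global minimizers on every problem (1) with minimum value $f^*$ and zero convergent inclusion functions. Any subdivision and any optional discarding tests may be used.*

*(b) If (C) fails, then in every dimension $n$ there is a problem (1) with minimum value $f^*$ and isotone, zero convergent inclusion functions, on which every run with standard subdivision has a nonoptimal accumulation point. Here the feasibility test may be used alone, or together with either or both of the midpoint and monotonicity tests.*

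*Proof.* (a) At every selection, some box $\boldsymbol Z_k\in\mathcal L$ contains a global minimizer. For large $k$ we have $f_k\ge f^*\ge\underline{\boldsymbol f}(\boldsymbol Z_k)$, so this box has $pup\ge0$ and $p\ge0$. A box with $\underline{\boldsymbol f}(\boldsymbol Z)>f_k$ has $pup\le0$ and $p<0$, so it loses to $\boldsymbol Z_k$. Hence $\underline{\boldsymbol f}(\boldsymbol Y_k)\le f_k$ for large $k$.

Together with (2), this shows that the midpoint $y_k$ of $\boldsymbol Y_k$ satisfies

$$f(y_k)\le f_k+w(\boldsymbol f(\boldsymbol Y_k)),\qquad g_j(y_k)\le w(\boldsymbol g_j(\boldsymbol Y_k)),\quad j=1,\dots,r.\tag{4}$$

Let $x$ be an accumulation point, and pass to the limit in (4) along a subsequence defining it. Continuity and zero convergence give $f(x)\le f^*$ and $g_j(x)\le0$ for all $j$. Thus $x$ is a global minimizer.

(b) Put $a=-\sqrt2$, $b=\sqrt2$ and $\boldsymbol X_0=[-2,2]\times[0,1]^{n-1}$. Define

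$$
g_1(x)=(x_1-a)(x_1-b)^2,\qquad g_2(x)=-g_1(x),\qquad f(x)=f^*+c\,(x_1-t)^2,
$$

where $c>0$ and $t\in\{a,b\}$ are chosen below. Use exact ranges as inclusion functions. The feasible set consists of the two slices $S_a=\{x\in\boldsymbol X_0:x_1=a\}$ and $S_b=\{x\in\boldsymbol X_0:x_1=b\}$. The minimum value is $f^*$, and the set of minimizers is $S_t$.

Subdivision into equal parts produces nondegenerate boxes with rational vertices. Their midpoints are infeasible, so the midpoint and monotonicity tests never act. The feasibility test keeps a box exactly when $0\in g_1(\boldsymbol Z)$, that is, when the box meets $S_a\cup S_b$. After the first subdivision, the first side of every box has width at most $2<b-a$, so no box meets both slices.

Consequently, at every selection the list consists of boxes of the following two kinds, and both kinds are present.

- *Boxes meeting $S_a$.* Since $a$ is interior to the first side, $g_1$ takes both signs on the box. Thus $\underline{\boldsymbol g}_1<0$ and $\underline{\boldsymbol g}_2<0$, and so $pu>0$.
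- *Boxes meeting $S_b$.* Here $x_1>a$ throughout the box. Thus $\underline{\boldsymbol g}_1=0<\overline{\boldsymbol g}_1$, and so $pu=0$ and $pup=0$.

Since (C) fails, at least one of the following cases occurs.

*Case 1: $f_k<f^*$ for infinitely many $k$.* Choose $t=a$ and $c=1$. For these $k$ we have $f>f_k$ on all of $\boldsymbol X_0$, so every box has $p<0$. The boxes meeting $S_a$ then have $pup<0$, and hence $\boldsymbol Y_k$ meets $S_b$.

*Case 2: for some $\delta>0$, $f_k\ge f^*+\delta$ for infinitely many $k$.* Choose $t=b$ and $c=\delta/16$. Since $|x_1-b|<4$, for these $k$ we have $f<f_k$ on all of $\boldsymbol X_0$, so every box has $p>0$. The boxes meeting $S_a$ then have $pup>0$, and hence $\boldsymbol Y_k$ meets $S_a$.

In either case, infinitely many leading boxes meet the slice that contains no minimizer. That slice is compact, so by (3) it contains an accumulation point. $\square$

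*Remark 1.* The comparison with a box containing a minimizer in part (a) is taken from [6], which builds on [2]. Applying both selection criteria at once removes the case distinction made there, and with it the use of isotonicity. That boxes with $pu=0$ can persist and disturb the selection was also noticed in [6]; see Lemma 1, the discussion after Theorem 2, and Remark 4 of that paper. What we add is the two-slice example, which derives all of the necessity from this effect.

*Remark 2.* The necessity arguments of [6] concern the feasibility test alone. Part (b) admits two further tests, but necessity cannot hold for every choice of optional tests. Suppose that the cut-off test is supplied with bounds $\tilde f_k\ge f^*$ tending to $f^*$, for instance by a local search or by existence proofs for feasible points. Then (4) holds with $\tilde f_k$ in place of $f_k$, and the run converges whatever $\{f_k\}$ is (compare [6, Remark 1 and Theorem 5]).

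*Remark 3.* The constraint $g_2$ serves only to disable the optional tests. With the feasibility test alone it can be dropped, and the example then has strictly feasible points. The proof is the same, with the boxes meeting $\{x\in\boldsymbol X_0:x_1\le a\}$ as the first kind. Note also that for $n=1$ the only side is a widest one, so the example applies to every rule for choosing subdivision directions.

## 5. Conclusions and future research

Both directions of the convergence criterion of [6] follow from the signs of $p$ and $pu$. The proof needs no limits of the indices and no specially designed inclusion functions. It also shows that condition (C) remains necessary when the inclusion functions have no overestimation at all.

Our example uses an active constraint, so it does not replace the necessity proof of [2] for the narrower class of unconstrained problems. It would be interesting to know how far (C) can be relaxed when the problems satisfy a constraint qualification and the inclusion functions are required to be accurate.
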